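\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\FQ}{\mathbb{F}_Q}
\newcommand{\Pts}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{Counting Long MSRD Codes\\ Below the Genericity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost all linear codes over a sufficiently large field of size $Q=q^m$ are maximum sum-rank distance (MSRD) codes.
We count these codes over much smaller fields.
Consider $\ell$ blocks of size $\eta$, length $n=\ell\eta$, and dimension $k$ with $\max\{2,\eta\}\le k\le n/2$.
If $k\geq\log Q$, then only $2^{O(n\log^{25}Q)}$ of the roughly $Q^{k(n-k)}$ linear codes are MSRD.
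Suppose that $Q$ is polynomial in $n$, that $k\to\infty$ with $k=o(n/\log^{24}n)$, and that linearized Reed--Solomon codes with these parameters exist.
We show that the number of MSRD codes is then $Q^{(1+o(1))(n+\ell)}$ in each of three cases: the Hamming metric, growing block size, and $Q=\ell^{(1+o(1))\eta}$.
The leading term of this exponent does not depend on $k$, and linearized Reed--Solomon codes alone attain it.
\end{abstract}

\section{Introduction}

The sum-rank metric contains the Hamming metric and the rank metric as special cases.
It is used in multi-shot network coding \cite{nobrega} and in distributed storage \cite{universal}.
Both applications ask for codes that meet the Singleton bound, called maximum sum-rank distance (MSRD) codes, over fields that are as small as possible.

There are two known sources of linear MSRD codes.
The first is random choice.
Extending a rank-metric result of Neri et al.\ \cite{neri}, Ott, Puchinger, and Bossert \cite{ott} proved that a random systematic code of dimension $k$ with $\ell$ blocks of size $\eta$, over a field with $Q=q^m$ elements, is MSRD with probability at least
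\begin{equation}\label{eq:ott}
1-k\tbinom{k+\ell-1}{\ell-1}q^{\eta k-m}.
\end{equation}
So for large $Q$ there are about $Q^{k(n-k)}$ MSRD codes of length $n=\ell\eta$.
Other degrees of linearity are treated in \cite{gruica}, and the threshold in the Hamming metric is studied in \cite{appuswamy,everyrate}.
The second source is algebra.
Linearized Reed--Solomon (LRS) codes \cite{lrs} and their variants \cite{twisted,moore} exist over fields whose size does not depend on $k$.
There are only about $Q^{n+\ell}$ LRS codes.
It is natural to ask whether, over such fields, the algebraic codes are a tiny part of a much larger family of MSRD codes that has not been found.

Little is known about this question, even for maximum distance separable (MDS) codes.
The classical estimates for their number \cite{ghorpade} concern fixed $n$ and large $Q$.
More recently, the container method has been used to count arcs, the point sets that correspond to MDS codes \cite{rochenewton,chen,nenadov}.
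These counts are tight for fixed dimension and sufficiently long arcs, in particular only for $n$ above $\sqrt Q$.
To the best of our knowledge, no bound of the form $Q^{o(k(n-k))}$ was known for codes of constant rate over all fields of polynomial size.

In this paper, we bound the number of MSRD codes for all parameters with $\max\{2,\eta\}\le k\le n/2$ (Theorem~\ref{thm:upper}).
Higher rates follow by duality.
For $k\geq\log Q$, the bound is $2^{O(n\log^{25}Q)}$.
Hence, over fields of polynomial size, the exponent is almost linear in $n$ rather than quadratic.

Furthermore, we determine the exponent asymptotically when $Q$ is polynomial in $n$, $k\to\infty$, $k=o(n/\log^{24}n)$, and LRS codes exist (Theorem~\ref{thm:asymptotic}).
If $\eta=1$, or $\eta\to\infty$, or $Q=\ell^{(1+o(1))\eta}$, then there are $Q^{(1+o(1))(n+\ell)}$ MSRD codes.
The last case includes the standard LRS parameters $\ell=q-1$ and $\eta=m$.
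In these cases, all MSRD codes together are no more numerous than LRS codes, to first order in the exponent.

The main step shows that every arc lies in one of a few point sets of size little more than $Q$.
This form of statement comes from the hypergraph container method \cite{bms,st}, but we prove everything directly.
Our bounds are useful only if $n$ is large compared to $Q^{20/k}\log^{24}Q$.
They therefore require many blocks and say nothing about the rank metric.
We have not optimized the constants.

\section{Preliminaries}

We follow the notation of \cite{ott}.
Let $q$ be a prime power, let $m,\ell,\eta$ be positive integers, and put $n=\ell\eta$, $Q=q^m$, and $L=\log Q$.
Logarithms are to base $2$.
All constants implied by $O(\cdot)$ are absolute.

\begin{definition}
The \emph{sum-rank weight} of $x=[x_1|\dots|x_\ell]\in\FQ^n$, with $x_i\in\FQ^\eta$, is the sum over $i$ of the dimension of the $\Fq$-span of the entries of $x_i$.
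An $\FQ$-linear code in $\FQ^n$ of dimension $k$ is \emph{MSRD} if its smallest non-zero weight is $n-k+1$.
We write $N=N(q,m,\ell,\eta,k)$ for the number of such codes.
\end{definition}

For $\eta=1$, these are the MDS codes.
We use the following known criterion.

\begin{lemma}[\cite{universal}]\label{lem:criterion}
The matrix $[G_1|\dots|G_\ell]$ with $G_i\in\FQ^{k\times\eta}$ generates an MSRD code if and only if $[G_1A_1|\dots|G_\ell A_\ell]$ generates an MDS code for all invertible $A_1,\dots,A_\ell\in\Fq^{\eta\times\eta}$.
\end{lemma}

In particular, the dual of an MSRD code is MSRD.
Moreover, an MSRD code has a unique generator matrix $[I_k\,|\,A]$, and $A$ is \emph{superregular}, i.e., all its square submatrices are invertible.
If an MSRD code with $2\le k\le n/2$ exists, then
\begin{equation}\label{eq:basic}
k\le n-k\le Q\qquad\text{and}\qquad\eta\le m\le L.
\end{equation}
The first claim holds because the entrywise ratios of two rows of $A$ are distinct.
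For the second, suppose that $\eta>m$.
The Singleton bound of \cite{byrne} then reads $mk\le\eta(m\ell-n+k)$, which gives the contradiction $(\eta-m)(n-k)\le0$.

\begin{definition}
A \emph{point} is a one-dimensional subspace $\pt{x}$ of $\FQ^w$, and $\Pts_w$ is the set of all points.
A subset of $\Pts_w$ is an \emph{arc} if any $w$ or fewer of its points are linearly independent.
\end{definition}

Note that $|\Pts_w|<Q^w$.
We fix a spanning vector for each point and use it whenever we form linear combinations of points.
For $k\geq2$, the columns of a generator matrix of an MDS code span distinct points that form an arc in $\Pts_k$.

\section{Bounds on Arcs}\label{sec:arcs}

In this section, we develop the geometric tools for the counting bound.
We first show that a small random subset of any set of
\[
M_w\coloneqq16w^2Q
\]
points of $\Pts_w$ often fails to be an arc.
From this we construct small families of sets, called \emph{containers}, such that each arc is a subset of one of them.
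Finally, we count the blocks of a generator matrix that fit into a container.
Throughout the section, we assume $Q\geq Q_0$ for a sufficiently large absolute constant $Q_0$.

\subsection{Random Subsets of Large Point Sets}

The first lemma lets us chain short linear dependencies into long ones.
It is a variant of a standard argument for rainbow paths in properly edge-colored graphs, cf.\ \cite{rainbow}.

\begin{definition}\label{def:walk}
Fix $X\subseteq\Pts_w$ and an integer $\sigma\geq1$.
Two distinct points of $X$ are \emph{linked} by a list $B$ of points if they have the form $\pt{x}$ and $\pt{x+z}$, where $z$ is a linear combination of at most $\sigma$ entries of $B$.
Let $V(B)$ be the set of points of $X$ that are linked by $B$ to some other point of $X$.

Given lists $B_1,\dots,B_t$, a \emph{walk} of length $s$ from $\pt{x}\in X$ consists of distinct indices $i_1,\dots,i_s$ and non-zero vectors $z_1,\dots,z_s$.
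For each $a$, we require that $z_a$ is a combination of at most $2\sigma$ entries of $B_{i_a}$ and that $\pt{x+z_1+\dots+z_a}\in X$.
\end{definition}

\begin{lemma}\label{lem:walks}
Let $1\le s\le\delta$ be integers.
The number of points of $X$ from which there are walks of length $s$ with at least $\binom{\delta}{s}$ different index sets $\{i_1,\dots,i_s\}$ is at least
\[
\frac{1}{2t}\sum_{i=1}^t|V(B_i)|-\frac{2\delta}{t}|X|.
\]
\end{lemma}
\begin{IEEEproof}
In the graph of pairs linked by $B_i$, choose a maximal family $\mathcal M_i$ of disjoint pairs of points at distance $1$ or $2$.
By maximality, every neighbor of an uncovered point is covered, and no two uncovered points share a neighbor.
Hence $|\mathcal M_i|\geq|V(B_i)|/4$.

View the pairs in $\mathcal M_i$ as edges of color $i$ in a multigraph on $X$.
Repeatedly delete vertices of degree less than $\delta$.
This removes at most $\delta|X|$ edges.
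All degrees are at most $t$, so at least $\frac2t\big(\frac14\sum_i|V(B_i)|-\delta|X|\big)$ vertices remain.

Each remaining vertex meets remaining edges of at least $\delta$ colors.
From it we can therefore follow at least $\delta(\delta-1)\cdots(\delta-s+1)$ different sequences of $s$ distinct colors.
These sequences are walks, and they give at least $\binom\delta s$ index sets.
\end{IEEEproof}

The next lemma is the core of the argument.
As in \cite{ggy}, we use that a random hyperplane contains about the expected number of points of any large set.

\begin{lemma}\label{lem:sampling}
Let $21\le w\le L^3$ and $\sigma=\lfloor w/7\rfloor$.
There is an integer $j=O(w^3Q^{1/\sigma})$ with $j^2\le M_w/(128w)$ and the following property.
For every $X\subseteq\Pts_w$ with $|X|\geq M_w$, a uniformly random $j$-subset of $X$ fails to be an arc with probability at least $1/(128w)$.
\end{lemma}
\begin{IEEEproof}
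Put
\[
M=M_w,\quad K=M/Q=16w^2,\quad t=64w^2,\quad u=\lceil(256wM)^{1/\sigma}\rceil,\quad j=utw+1.
\]
Since $w^{1/\sigma}$ is bounded, $j=O(w^3Q^{1/\sigma})$.
Since $\sigma\geq3$ and $Q\geq Q_0$, we also have $j^2\le M/(128w)$.
By averaging over $M$-subsets, we may assume $|X|=M$.

Suppose that the claim fails.
Let $x_0,\dots,x_{j-1}$ be independent uniform points of $X$, and let $\mathcal A$ be the event that they are distinct and form an arc.
Then
\begin{equation}\label{eq:assumption}
P(\neg\mathcal A)\le\frac{1}{128w}+\frac{j^2}{M}\le\frac1{64w}.
\end{equation}

\emph{Step 1: Short dependencies are rare.}
Let $\theta=P\big(x_0\in V(x_1,\dots,x_w)\big)$.
Split $x_1,\dots,x_{tw}$ into $t$ lists of length $w$.
By Lemma~\ref{lem:walks} with $s=\delta=\sigma$, there is a walk of length $\sigma$ from $x_0$ with probability at least $\theta/2-2\sigma/t$.

Each step of this walk uses between $1$ and $2\sigma$ new samples with non-zero coefficients.
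Stop as soon as $\sigma$ or more samples have been used.
We obtain a point $y\in X$ with a representation
\begin{equation}\label{eq:representation}
y=\Big\langle x_0+\sum_{i\in U}c_ix_i\Big\rangle,\qquad c_i\neq0,\qquad\sigma\le|U|\le3\sigma,
\end{equation}
in which $U\subseteq\{1,\dots,tw\}$.

On the event $\mathcal A$, each $y\in X$ satisfies \eqref{eq:representation} for at most one $U\subseteq\{1,\dots,j-1\}$, because $6\sigma+1\le w$.
Condition on $\mathcal A$, on $x_0$, and on the set $\{x_1,\dots,x_{j-1}\}$.
The order of this set is uniform, so $U$ lies in $\{1,\dots,tw\}$ with probability at most $u^{-\sigma}$.
A union bound over $y$ gives
\[
\frac\theta2-\frac{2\sigma}{t}\le P(\neg\mathcal A)+Mu^{-\sigma}\le\frac1{64w}+\frac1{256w}.
\]
As $4\sigma/t\le1/(112w)$, it follows that $\theta\le1/(16w)$.

\emph{Step 2: A random hyperplane yields long dependencies.}
Let $f$ be a uniformly random linear form on $\FQ^w$, and let $Z$ be its set of zeros in $X$.
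The events $x\in Z$ are pairwise independent, so $|Z|$ has mean $K$ and variance at most $K$.
Let $\mathcal E$ be the event that $f\neq0$ and $|Z|\geq K-8w=K(1-\frac1{2w})$.
Chebyshev's inequality gives $P(\mathcal E)\geq\frac34-Q^{-w}\geq\frac{11}{16}$.

On $\mathcal E$, draw $y_1,\dots,y_w$ independently and uniformly from $Z$.
For $I\subseteq\{1,\dots,w\}$, write $y_I=(y_i)_{i\in I}$.
A tuple $p\in X^I$ of rank $\rk(p)$ lies in $Z$ with probability $Q^{-\rk(p)}$.
Since $(1-\frac1{2w})^w\geq\frac12$, we get
\begin{equation}\label{eq:marginal}
P(\mathcal E,\ y_I=p)\le2Q^{-\rk(p)}K^{-|I|}=2Q^{|I|-\rk(p)}M^{-|I|}.
\end{equation}
The points $y_i$ lie in a hyperplane, so there is a least $\tau\le w$ for which $y_1,\dots,y_\tau$ are dependent.
Their linear relation is unique up to a scalar.
Let $\Gamma$ be its support.
If $|\Gamma|=2$, then two of the $y_i$ coincide, which has probability at most $w^2/K=\frac1{16}$.

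If $3\le|\Gamma|\le\sigma+2$, then $y_1,\dots,y_{\tau-1}$ is an independent sequence in which one entry lies in $V(\cdot)$ of the others.
Call such sequences \emph{bad}.
Apply \eqref{eq:marginal} to each bad sequence that has no bad proper prefix, and sum.
This shows that the present case is at most twice as likely as the event that $x_1,\dots,x_w$ has a bad prefix.
Its probability is thus at most $2w\theta\le\frac18$.

Hence $P(\mathcal E,\ |\Gamma|>\sigma)\geq\frac12$.
We can therefore fix $a\le w$ such that the event $\mathcal G=\mathcal E\cap\{\tau=a,\ |\Gamma|>\sigma\}$ has probability $c\geq1/(2w)$.

\emph{Step 3: Second moment.}
For $p\in X^a$, let $\phi(p)=M^aP\big(\mathcal G,\ (y_1,\dots,y_a)=p\big)$.
The mean of $\phi$ is $c$.
If $\phi(p)>0$, then $p$ has rank $a-1$, and the support $\Gamma(p)$ of its relation has more than $\sigma$ elements.
For such $p$ and uniform $p'\in X^a$, inequality \eqref{eq:marginal} gives
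\[
\EE\big[\phi(p')\,\big|\,p'_I=p_I\big]=M^{|I|}P(\mathcal G,\ y_I=p_I)\le
\begin{cases}2Q&\text{if }\Gamma(p)\subseteq I,\\2&\text{otherwise.}\end{cases}
\]

Arrange $au\le j$ of the samples $x_i$ in $a$ groups of size $u$.
Let $\Xi$ be the sum of $\phi$ over the $u^a$ tuples that take one sample from each group, so that $\EE\,\Xi=u^ac$.
Given one such tuple $p$, the fraction of tuples that use the same samples in all positions of $\Gamma(p)$ is at most $u^{-\sigma}\le1/Q$.
Therefore $\EE\,\Xi^2\le4u^{2a}c$, and
\[
P(\Xi>0)\geq\frac{(\EE\,\Xi)^2}{\EE\,\Xi^2}\geq\frac c4\geq\frac1{8w}.
\]
But $\Xi>0$ means that some $a\le w$ samples are dependent.
This contradicts \eqref{eq:assumption}.
\end{IEEEproof}

\subsection{Containers in Small Dimension}

We now pass from random subsets to all arcs.
The idea of defining containers through the probability that a random set remains admissible appears in the work of Campos and Samotij \cite{campos}.
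A simple version of it suffices here.

\begin{lemma}\label{lem:small}
Let $21\le w\le L^3$.
There is a family of $2^{O(w^{10}Q^{20/w}L^2)}$ subsets of $\Pts_w$, each of size less than $M_w$, such that every arc is contained in one of them.
\end{lemma}
\begin{IEEEproof}
Take $j$ and $\sigma$ from Lemma~\ref{lem:sampling}, and put $\epsilon=1/(256w)$ and $h=2j/\epsilon$.
Let $Y\subseteq\Pts_w$ with $|Y|\geq M_w$.
For $F\subseteq Y$, let $\rho_i(F)$ be the probability that the union of $F$ and $i$ independent uniform points of $Y$ is an arc.
Define
\[
\Phi(F)=\sum_{i=0}^{j-1}\rho_i(F),\qquad E(F)=\big\{y\in Y:\Phi(F)-\Phi(F\cup\{y\})\geq\epsilon/2\big\}.
\]
The function $\Phi$ takes values in $[0,j]$.

Since $j$ independent points of $Y$ are distinct with probability at least $\frac12$, Lemma~\ref{lem:sampling} gives $\rho_j(F)\le1-\epsilon$.
If $F$ is an arc, the mean of $\Phi(F)-\Phi(F\cup\{y\})$ over $y\in Y$ telescopes to $\rho_0(F)-\rho_j(F)\geq\epsilon$.
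Consequently, $|E(F)|\geq|Y|/h$.

Now let $A\subseteq Y$ be an arc.
Start with $F=\emptyset$, and add a point of $A\cap E(F)$ to $F$ as long as there is one.
Each step lowers $\Phi$ by at least $\epsilon/2$.
The process thus ends with $|F|\le h$ and $A\subseteq Y\setminus E(F)$.
So $A$ lies in one of at most $Q^{wh}$ sets that depend only on $Y$ and have size at most $(1-1/h)|Y|$.

Begin with $Y=\Pts_w$ and iterate.
After at most $hwL$ rounds, the size is below $M_w$.
The number of possible final sets is at most $2^{h^2w^2L^2}$.
The claim follows from $h=O(w^4Q^{1/\sigma})$ and $2/\sigma\le14/(w-6)\le20/w$.
\end{IEEEproof}

\subsection{Containers in Large Dimension}

For large $k$, we fix part of the arc and use it to project the remaining points to a space of small dimension.
Put
\[
s=\lceil2L\rceil,\qquad w_1=8s^2,\qquad t_1=64s.
\]
As $Q\geq Q_0$, we have $21\le w_1\le L^3$ and $4M_{w_1}<Q^2$.

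\begin{lemma}\label{lem:large}
Let $k\geq w_1$, and let $B\subseteq\Pts_k$ be an arc with $t_1k$ points.
There is a family of $2^{O(kL^{23})}$ subsets of $\Pts_k$, each of size less than $4M_{w_1}$, with the following property.
Every set $A$ disjoint from $B$ for which $A\cup B$ is an arc is contained in one of them.
\end{lemma}
\begin{IEEEproof}
Write $w=w_1$, $t=t_1$, and $M=M_w$.
Split $B$ into bases $B_1,\dots,B_t$.
Let $X^*$ be the set of points $x\notin B$ for which $B\cup\{x\}$ is an arc.
For an index $i$ and a $w$-subset $W\subseteq B_i$, define $\pi_{i,W}:X^*\to\Pts_w$ by writing a point in the basis $B_i$ and keeping the coordinates in $W$.
This is well defined, because no coordinate of a point of $X^*$ vanishes.
The set $\pi_{i,W}(A)$ is an arc, because any $w$ or fewer points of $A$ together with $B_i\setminus W$ are independent.

We first show that, for uniformly random $i$ and $W$, every $X\subseteq X^*$ of size $4M$ satisfies
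\begin{equation}\label{eq:image}
\EE\,|\pi_{i,W}(X)|\geq3M.
\end{equation}
Apply Definition~\ref{def:walk} to $X$ with $\sigma=\lfloor(k-1)/(4s)\rfloor$.
Two walks of length $s$ from the same point $x$ use at most $4s\sigma\le k-1$ points of $B$.
These points together with $x$ are independent.
So if the two walks have the same endpoint, they have the same index set.
Since $\binom{2s}{s}\geq2^s>|X|$, Lemma~\ref{lem:walks} with $\delta=2s$ implies $\sum_i|V(B_i)|\le8s|X|$.
Thus a random $x\in X$ lies in $V(B_i)$ with probability at most $8s/t=\frac18$.

If $x\notin V(B_i)$, then for all $y\in X\setminus\{x\}$ and $c\neq0$, the vector $x-cy$ has at least $\sigma+1\geq k/(4s)$ non-zero coordinates in the basis $B_i$.
The set $W$ misses all of them with probability at most $e^{-w/(4s)}=e^{-2s}\le Q^{-5}$.
By a union bound over $y$ and $c$, the point $x$ shares its image with another point of $X$ with probability at most $Q^{-2}\le\frac18$.
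On average, at least three quarters of the points of $X$ therefore have an image of their own, which proves \eqref{eq:image}.

Now let $Y\subseteq X^*$ with $|Y|\geq4M$.
By \eqref{eq:image}, we can fix one map $\pi=\pi_{i,W}$, depending only on $Y$ and $B$, such that a random $4M$-subset $X$ of $Y$ has $\EE\,|\pi(X)|\geq3M$.
Let $C$ be a container from Lemma~\ref{lem:small}.
Then $|\pi(X)|\le M+|X\setminus\pi^{-1}(C)|$, so $\pi^{-1}(C)$ contains at most half of $Y$.
If $A\subseteq Y$, then $A\subseteq Y\cap\pi^{-1}(C)$ for one of the $2^{O(L^{22})}$ containers $C$.

Starting from $Y=X^*$, at most $kL$ such halving steps bring the size below $4M$.
\end{IEEEproof}

It remains to count the choices for the fixed part of the arc.
Let $S(k,r)$ be the number of superregular $k\times r$ matrices over $\FQ$, with $S(k,0)=1$, and let $S^*(k)=\max_{0\le r\le t_1k}S(k,r)$.

\begin{lemma}\label{lem:start}
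For $k\le Q$, we have $\log S^*(k)=O(kL^{24})$.
\end{lemma}
\begin{IEEEproof}
For $k\geq w_1$ and every $r$, we have
\begin{equation}\label{eq:extension}
S(k,r)\le S^*(k)\,2^{O(kL^{23})}\,Q^{3r}.
\end{equation}
This is trivial for $r\le t_1k$.
Otherwise, the first $(t_1-1)k$ columns and the columns of $I_k$ form an arc $B$ as in Lemma~\ref{lem:large}.
Once a container is chosen, each further column has at most $4M_{w_1}Q\le Q^3$ possible values.

For $k\geq2w_1$, split the rows into groups of sizes $k_1=\lceil k/2\rceil$ and $k_2=\lfloor k/2\rfloor$.
Then $S(k,r)\le S(k_1,r)S(k_2,r)$, so \eqref{eq:extension} yields
\[
\log S^*(k)\le\log S^*(k_1)+\log S^*(k_2)+O(kL^{23}).
\]
For $k<2w_1$, we have $\log S^*(k)\le t_1k^2L=O(kL^4)$.
The recursion has depth $O(L)$, and each level contributes $O(kL^{23})$.
\end{IEEEproof}

\subsection{Blocks Inside a Container}

For $\eta\geq2$, the sum-rank metric also constrains differences of columns within a block.
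The next lemma uses this to count whole blocks rather than single columns.

\begin{definition}
A \emph{block} is a $k\times\eta$ matrix over $\FQ$ with independent columns $g_1,\dots,g_\eta$.
With $g_0=0$, its \emph{marked points} are $\pt{g_b-g_a}$ for $0\le a<b\le\eta$.
\end{definition}

Consider a cycle through all the indices $0,\dots,\eta$.
The $\eta+1$ differences along it sum to zero, and any $\eta$ of them are independent.
Hence the $\eta+1$ marked points on the cycle determine the block up to a scalar.

\begin{lemma}\label{lem:blocks}
Let $2\le\eta\le k$, $M\geq2$, and let $R\geq1$ be an integer.
Let $X\subseteq\Pts_k$ have at most $M$ points, and at most $T$ points in any subspace of $\FQ^k$ of dimension at most $R$.
Up to scalars, the number of blocks with all marked points in $X$ is at most
\[
\eta^2M\Big(\big(2M^{1+1/R}\big)^{\eta-1}+T^\eta\Big).
\]
\end{lemma}
\begin{IEEEproof}
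It suffices to find, for non-empty $X$, a point $x\in X$ that is marked in at most $\eta^2\big((2M^{1+1/R})^{\eta-1}+T^\eta\big)$ of these blocks.
We can then delete $x$ and repeat.

Among the subspaces $\Pi$ that maximize $|\Pi\cap X|\,M^{-\dim(\Pi)/R}$, choose one of least dimension.
Comparison with a single point shows that $\Pi\cap X\neq\emptyset$ and $\dim\Pi\le R$.
By maximality, $|(\Pi+y)\cap X|\le M^{1/R}|\Pi\cap X|$ for every point $y$.

Consider triples $(x,y,z)$ of distinct collinear points of $X$ with $x$ in $\Pi$ and $y$ not in $\Pi$.
Here $z$ lies in $\Pi+y$, and $x$ is determined by $y$ and $z$.
So there are at most $M^{1+1/R}|\Pi\cap X|$ triples.
Fix $x\in\Pi\cap X$ that is the first entry of at most $M^{1+1/R}$ of them.

Fix one of the at most $\eta^2$ pairs $a<b$, and consider the blocks with $\pt{g_b-g_a}=x$.
Put $v_c=g_c-g_a$ and scale the block so that $v_b$ is a fixed vector.
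The block is then determined by the $\eta-1$ vectors $v_c$ with $c\neq a,b$.
If all of them lie in $\Pi$, then so do all marked points.
A cycle through the edge $ab$ shows that there are at most $T^\eta$ such blocks.

Otherwise, specify in at most $2^{\eta-1}$ ways which $v_c$ lie in $\Pi$, and let $d$ be the first index with $v_d\notin\Pi$.
Each $v_c\notin\Pi$ is determined by the triple $(x,\pt{v_c},\pt{v_c-v_b})$, so it has at most $M^{1+1/R}$ possible values.
Given $v_d$, each $v_c\in\Pi$ is determined by the marked point $\pt{v_d-v_c}$, so it has at most $M$ possible values.
This gives at most $(2M^{1+1/R})^{\eta-1}$ blocks.
\end{IEEEproof}

\section{Counting and Genericity Results}

We now prove the upper bound on the number $N$ of MSRD codes and compare it with the number of LRS codes.
We then state the asymptotic consequences.

\subsection{Upper Bound on the Number of MSRD Codes}

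\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\max\{2,\eta\}\le k\le n/2$, $Q=q^m$, and $L=\log Q$.
Put $\Delta=0$ if $\eta=1$, and $\Delta=\ell\max\{0,\log(Q/\ell^\eta)\}$ if $\eta\geq2$.
If $N>0$, then
\[
\log N\le(n+\ell)L+\Delta+O\Big(n\log L+\frac{nL}{k}+kQ^{20/k}L^{25}\Big).
\]
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:basic}, we have $\log N\le k(n-k)L\le kQL$.
This proves the claim if $k\le20$ or $Q<Q_0$, so assume $k\geq21$ and $Q\geq Q_0$.
We count generator matrices $[I_k\,|\,A]=[G_1|\dots|G_\ell]$.
Each $G_i$ is a block, since $\eta\le k$.

\emph{Step 1: The first blocks.}
If $k<w_1$, put $\ell_0=0$.
Otherwise, put $\ell_0=\min\{\ell,\lceil t_1k/\eta\rceil\}$.
In the second case $0\le\ell_0\eta-k\le t_1k$, so Lemma~\ref{lem:start} leaves $2^{O(kL^{24})}$ choices for $G_1,\dots,G_{\ell_0}$.
If $\ell_0=\ell$, we are done.
Otherwise, fix these blocks.

\emph{Step 2: A container for the marked points.}
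Fix $0\le a<b\le\eta$, and take the marked point $\pt{g_b-g_a}$ of every block $G_i$ with $i>\ell_0$.
By Lemma~\ref{lem:criterion}, these points and the columns of $G_1,\dots,G_{\ell_0}$ are distinct and form an arc.
If $k<w_1$, apply Lemma~\ref{lem:small} with $w=k$.
Otherwise, apply Lemma~\ref{lem:large}, with $B$ given by the first $t_1k$ columns.
In both cases, the marked points lie in one of $2^{O(kQ^{20/k}L^{23})}$ containers of size $O(QL^4)$.

There are at most $\eta^2\le L^2$ pairs $(a,b)$.
Taking the union of their containers, we find that all marked points of the blocks $G_i$ with $i>\ell_0$ lie in a set $X$ of size at most $M=O(QL^6)$.
There are $2^{O(kQ^{20/k}L^{25})}$ choices for $X$.
For $\eta=1$, each remaining column has at most $MQ$ possible values.
Since $n\log(MQ)=(n+\ell)L+O(n\log L)$, the claim follows in this case.

\emph{Step 3: Removing dense subspaces.}
Let $\eta\geq2$, and put $R=\min\{k-1,\lceil L\rceil\}$ and $T=RML/\ell$.
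As long as some subspace of dimension at most $R$ contains more than $T$ points of $X$, choose one by a fixed rule and delete its points from $X$.
This uses at most $M/T=\ell/(RL)$ subspaces.

Marked points of $R+1\le k$ different blocks are independent, so each of these subspaces contains marked points of at most $R$ blocks.
Hence at most $\ell/L$ blocks have a deleted marked point.
There are at most $2^\ell$ choices for their positions.
Up to a scalar, each of them has at most $M^{\eta+1}$ possible values.
Together, they contribute a factor $2^{O(n)}$.

\emph{Step 4: The other blocks.}
By Lemma~\ref{lem:blocks}, every other block has, up to a scalar, at most $\Lambda=\eta^2M\big((2M^{1+1/R})^{\eta-1}+T^\eta\big)$ possible values.
We have $\log M=L+O(\log L)$, $\log T=L-\log\ell+O(\log L)$, and $(\log M)/R=O(1+L/k)$.
Therefore
\[
\ell\log\Lambda\le\ell\max\big\{\eta L,\ (\eta+1)L-\eta\log\ell\big\}+O\Big(n\log L+\frac{nL}k\Big).
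\]
The first term on the right equals $nL+\Delta$.
Finally, the scalars of the blocks contribute a factor of at most $Q^\ell$.
Multiplying the numbers of choices proves the claim.
\end{IEEEproof}

\subsection{Lower Bound from Linearized Reed--Solomon Codes}

We say that \emph{LRS codes exist} for the given parameters if $m$ has a divisor $e$ with $q^e>\ell$ and $m/e\geq\eta$.
In this case, write $r=q^e$.
An LRS code is generated by $\ell$ blocks of the form
\begin{equation}\label{eq:lrs}
\Big(c\,\beta_b^{\,r^i}\,\alpha^{(r^i-1)/(r-1)}\Big)_{0\le i<k,\ 1\le b\le\eta}.
\end{equation}
Each block has its own $c,\alpha\in\FQ^*$ and its own $\mathbb F_r$-independent elements $\beta_1,\dots,\beta_\eta\in\FQ$.
The elements $\alpha$ of different blocks must have different norms over $\mathbb F_r$.
By \cite[Theorem~4]{lrs}, such a code is MSRD with respect to $\mathbb F_r$; the scalars $c$ do not change weights.
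It is then MSRD with respect to $\Fq$, because ranks over $\Fq$ are at least as large.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $2\le k\le n$, and suppose that LRS codes exist.
Then their number $N_{\mathrm{LRS}}\le N$ satisfies
\[
\log N_{\mathrm{LRS}}\geq(\eta+1)\big(\ell-\lceil k/\eta\rceil\big)(L-1)-2\ell.
\]
\end{theorem}
\begin{IEEEproof}
Fix the first $\lceil k/\eta\rceil$ blocks.
They contain an information set, so different choices of the other blocks give different codes.
In these blocks, set $\beta_1=1$.
The first two rows of \eqref{eq:lrs} then determine $c$, $\alpha$, and all $\beta_b$.

There are at least $Q/2$ choices for each of $c,\beta_2,\dots,\beta_\eta$.
After $i$ blocks have been chosen, there are $(Q-1)(1-\frac i{r-1})\geq\frac Q2(1-\frac i\ell)$ choices for $\alpha$.
The claim follows from $\prod_{i=0}^{\ell-1}(1-\frac i\ell)=\ell!/\ell^\ell\geq2^{-2\ell}$.
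\end{IEEEproof}

\subsection{Simplified and Asymptotic Bounds}

Note that $\Delta\le\ell L\le nL$, and that $Q^{20/k}\le2^{20}$ for $k\geq L$.
Theorem~\ref{thm:upper} therefore has the following simple form, which includes codes of constant rate.

\begin{theorem}[Simplified Bound]\label{thm:simplified}
If $\max\{2,\eta,\log Q\}\le k\le n/2$, then $N\le2^{O(n\log^{25}Q)}$.
\end{theorem}

For somewhat smaller dimension, the upper and lower bounds meet.

\begin{theorem}[Asymptotic Number of MSRD Codes]\label{thm:asymptotic}
Consider a sequence of parameters for which LRS codes exist, $k\geq\eta$, $k\to\infty$, and
\begin{equation}\label{eq:range}
kQ^{20/k}\log^{24}Q=o(n).
\end{equation}
Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\eta=1$,
\item[(ii)] $\eta\to\infty$,
\item[(iii)] $Q=\ell^{(1+o(1))\eta}$.
\end{itemize}
Then
\[
N=Q^{(1+o(1))(n+\ell)}=N_{\mathrm{LRS}}^{1+o(1)}.
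\]
If $Q$ is bounded by a polynomial in $n$, then \eqref{eq:range} holds whenever $k\to\infty$ and $k=o(n/\log^{24}n)$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:range}, we have $k=o(n)$.
Also $Q\to\infty$, since $n=\ell\eta\le QL$.
Hence the error term in Theorem~\ref{thm:upper} is $o(nL)$.
In each of the three cases, $\Delta=o(nL)$.
Since $(\eta+1)\lceil k/\eta\rceil\le4k$, Theorem~\ref{thm:lower} gives the matching lower bound.

For the last statement, note that $Q^{20/k}$ is bounded if $k\geq\log n$.
If $k<\log n$, then the left side of \eqref{eq:range} is $n^{o(1)}$.
\end{IEEEproof}

\subsection{Probability that Random Codes are MSRD}

The following counterpart of \eqref{eq:ott} holds at all rates up to $1/2$ and does not assume that LRS codes exist.
Any single code has probability $Q^{-k(n-k)}$ in this model, so the exponent is best possible whenever an MSRD code exists.

\begin{theorem}\label{thm:probability}
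Consider a sequence of parameters with $\eta\le k\le n/2$, $k\to\infty$, and $Q^{20/k}\log^{24}Q=o(n)$.
Let $A$ be uniformly distributed on $\FQ^{k\times(n-k)}$.
Then $[I_k\,|\,A]$ generates an MSRD code with probability at most
\[
Q^{-(1-o(1))k(n-k)}.
\]
\end{theorem}
\begin{IEEEproof}
The probability equals $N/Q^{k(n-k)}$.
If $N>0$, Theorem~\ref{thm:upper} gives $\log_QN=O(n+kQ^{20/k}L^{24})=o(k(n-k))$.
\end{IEEEproof}

\subsection{Comparison of the Bounds}

First, fix $q$, $\eta$, and a large $k\geq\eta$, and let $\ell\to\infty$.
By \eqref{eq:ott}, almost all of the $Q^{k(n-k)}$ systematic codes are MSRD if $Q/n^k\to\infty$.
By Theorem~\ref{thm:upper}, only $Q^{O(n)}$ of them are MSRD if $Q\le n^{k/21}$, with an implied constant independent of $k$.
So the factor $k$ disappears from the exponent once the extension degree is a constant factor below the one required by \eqref{eq:ott}.

Table~\ref{tab:comparison} collects the bounds for fields of polynomial size.
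Two gaps remain.
For fixed $\eta\geq2$ and $Q$ much larger than $\ell^\eta$, the leading terms differ by $\Delta/L\le\ell$.
At constant rate, we determine $\log_QN$ only up to a polylogarithmic factor.
Finally, Theorem~\ref{thm:asymptotic} compares exponents.
It does not say that most MSRD codes are LRS codes.

\begin{table}[ht]
\centering
\caption{Bounds on $\log_QN$ when $Q$ is polynomial in $n$, LRS codes exist, $\eta\le k\le n/2$, and $k\to\infty$. In the first four rows, $k=o(n/\log^{24}n)$ and terms $o(n)$ are omitted.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
Parameters & Lower bound & Upper bound\\
\midrule
Hamming metric, $\eta=1$ & $2n$ & $2n$\\
Growing block size, $\eta\to\infty$ & $n$ & $n$\\
$Q=\ell^{(1+o(1))\eta}$, e.g., $\ell=q-1$ and $\eta=m$ & $n+\ell$ & $n+\ell$\\
Any $\eta\geq2$ & $n+\ell$ & $n+2\ell-n\log_Q\ell$\\
Constant rate & $\Omega(n)$ & $O(n\log^{24}Q)$\\
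\bottomrule
\end{tabular}
\end{table}

\end{document}
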